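# Where Deep Networks Become Nonlinear: Gradient Descent Turns a Deep ReLU Network into a Hybrid Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trained classifiers appear to split into a few nonlinear layers that make the classes separable and many later layers that could as well be linear. Theories of layerwise feature compression take this split as given. We prove that gradient descent creates it. We train a ReLU network of fixed width from an orthogonal initialization, in the limit of large depth, on symmetric high-dimensional tasks for which linear predictors are useless. At first all layers share the nonlinear computation equally. By the time the data are fitted, it has concentrated in a vanishing fraction of them, and all other layers can be replaced by linear maps with a vanishing change in the output. The position of the nonlinear layers is a universal function of the ratio of label dimension to input dimension. They come first when this ratio is small, last when it is large, and in the middle when it equals one. After them, within-class variability decays geometrically. In classification the rate matches the one known for deep linear networks on separable data.

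## 1 Introduction

The layers of a deep network share one architecture and one training rule, yet they end up doing different jobs. Explaining this division of labor is a basic problem in the theory of hierarchical feature learning.

**Empirical results on extractors and tunnels.** Linear probes become more accurate with depth [1], and the ratio of within-class to between-class variability often falls by a constant factor per layer [9]. Masarczyk et al. [13] found that deep classifiers have two parts. A short *extractor* makes the classes linearly separable, and a long *tunnel* then compresses them. Wang et al. [17] observed that the tunnel does not need its activations. A *hybrid network*, made of a few ReLU layers followed by linear layers, reproduces the layerwise behavior of a fully nonlinear one.

**What the linear theory leaves open.** On this basis, [17] analyzed deep linear networks and proved geometric compression for nearly orthogonal, hence linearly separable, inputs. That result describes the tunnel once it exists. It does not say why a network that may be nonlinear everywhere uses its nonlinearity in only a few layers, or why those layers come first. Neither question can be posed in a linear model.

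### 1.1 Our Contributions

We answer both questions in a setting where the whole training trajectory can be analyzed.

> *Gradient descent **concentrates the nonlinear computation** in a vanishing fraction of the layers. Their position is set by the **ratio of label dimension to input dimension**, and the layers after them **compress features geometrically**.*

The setting is as follows.

- *Network.* We use concatenated ReLU layers with orthogonal "looks-linear" initialization. Training starts from an orthogonal deep linear network, and every layer is equally free to become nonlinear. All weights are trained, without regularization. The width stays fixed as the depth tends to infinity.
- *Data.* The task is symmetric and high-dimensional, and the label is an even function of the input. Examples are classes supported on orthogonal subspaces and systems of XOR relations.

**Significance of our results.** The hybrid structure is a conclusion of our analysis, and we assume nothing about the trained weights. For instance, take $d$ orthonormal vectors with balanced labels $\pm1$, and add their negatives with the same labels. The nonlinear computation then occupies the first $\Theta(L/\log d)$ of the $L$ layers. Beyond them, the compression metric at layer $l$ is $d^{1-l/L}$ up to logarithmic factors. The theorem also shows that the familiar order, extractor first and tunnel second, is reversed when the labels have much higher dimension than the inputs.

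**Differences and connections to the existing literature.** Two lines of work are closest.

- Bantzis, Simon and Jacot [4] prove that deep layers are nearly linear and nearly of rank one in the *fastest* direction of escape from the origin. They leave open whether gradient descent finds this direction and what happens afterwards. We follow gradient descent from initialization to zero loss.
- Jacot [10] and Jacot and Kaiser [11] describe a bottleneck structure in deep networks of *minimal norm*. Our structure is selected by unregularized dynamics, and its nonlinear part can lie strictly inside the network.

These works allow more general data than we do.

### 1.2 Notation and Paper Organization

For a vector $h$, $\|h\|$ is the Euclidean norm and $|h|$ is the entrywise absolute value. We write $u_+=\max(u,0)$ and use $s=l/L$ for relative depth. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the number $M$ in Assumption 2. The notation $o(\cdot)$ refers to $\lambda\to\infty$, with $\lambda$ defined in (2), and is uniform over tasks with a given $M$.

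Section 2 gives the setup, Section 3 the results, and Section 4 further related work. Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setup

**Data.** The training set $\mathcal D$ is a finite set of pairs $(x,y)\in\mathbb R^d\times\mathbb R^K$ of unit vectors, and $\mathbb E$ denotes the average over it. Samples with the same $y$ form a class. For a problem with $K+1$ classes, the labels are the vertices of a regular simplex in $\mathbb R^K$.

**Network.** Let $h_0=(x,0)\in\mathbb R^{d+K}$, and for $l=1,\dots,L$ let

$$
h_l=W_l\begin{bmatrix}\mathrm{ReLU}(h_{l-1})\\ \mathrm{ReLU}(-h_{l-1})\end{bmatrix}=A_lh_{l-1}+B_l|h_{l-1}|,\qquad W_l=[\,B_l+A_l,\ \ B_l-A_l\,].\tag{1}
$$

The output $f(x)$ consists of the last $K$ coordinates of $h_L$. This is the concatenated ReLU architecture of [15]. Layer $l$ is linear exactly when $B_l=0$.

**Initialization.** We use the looks-linear initialization of [3], with $B_l=0$ and $A_l=R_lR_{l-1}^\top$. Here $R_1,\dots,R_{L-1}$ are independent Haar orthogonal matrices and $R_0=R_L=I$, so the initial output is zero.

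**Training.** For a label scale $\Gamma>0$, we run gradient descent on

$$\tfrac12\,\mathbb E\|f(x)-\Gamma y\|^2$$

with step $2\eta/L$ on every $W_l$. Equivalently, the step on $(A_l,B_l)$ is $\eta/L$. Gradients are computed from the second form in (1), with $\mathrm{sgn}(0)=0$. By homogeneity, unit labels with initial weights multiplied by $\xi$ correspond to $\Gamma=\xi^{-L}$, after rescaling the step.

If $X$ is computed from the network after $\lfloor\tau/\eta\rfloor$ steps, its *trained limit* is

$$\operatorname{Lim}X=\lim_{\tau\to\infty}\ \lim_{\eta\to0}\ \lim_{L\to\infty}X ,$$

where the innermost limit is in probability. The data and the width are fixed in this limit, and the number of steps does not grow with $L$.

### 2.2 The Metrics of Nonlinearity and Compression

**Definition 1.** Let $S\subset[0,1]$ be a finite union of intervals.

- The *hybrid network* $f^S$ is obtained from the trained network by setting $B_l=0$ whenever $l/L\notin S$, with no retraining.
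- The *share of nonlinear weight* in $S$ is $\mathcal E(S)=\sum_{l/L\in S}\|B_l\|_F^2\big/\sum_l\|B_l\|_F^2$.
- The *compression metric* of [17] is $C_l=\operatorname{Tr}\Sigma_W^l/\operatorname{Tr}\Sigma_B^l$, where $\Sigma_W^l$ and $\Sigma_B^l$ are the within-class and between-class covariances of $h_l$.

Comparing $f^S$ with $f$ tests directly whether the layers outside $S$ can be replaced by linear ones.

## 3 Main Results

### 3.1 Main Theorem

**Assumption 1 (symmetric even task).**

(i) We have $\mathbb Exx^\top=I/d$, $\mathbb Eyy^\top=I/K$ and $\mathbb Ey=0$. If $(x,y)\in\mathcal D$, then $(-x,y)\in\mathcal D$.

(ii) A subgroup of $O(d)\times O(K)$ acts transitively on $\mathcal D$. The stabilizer of a sample $(x,y)$ fixes only the multiples of $x$ in $\mathbb R^d$ and only the multiples of $y$ in $\mathbb R^K$.

For independent samples $(x,y)$ and $(\tilde x,\tilde y)$, put $\zeta_x=\langle x,\tilde x\rangle$, $\zeta_y=\langle y,\tilde y\rangle$ and

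$$\mu_{ij}=\mathbb E\,\zeta_x^i\zeta_y^j=\|\mathbb E\,x^{\otimes i}\otimes y^{\otimes j}\|^2\ge0 .$$

The kernel of the absolute value is [7]

$$k(u)=\tfrac2\pi\big(\sqrt{1-u^2}+u\arcsin u\big)=\sum_{n\ge0}k_nu^{2n},\qquad k_n>0,\quad k_1=\tfrac1\pi,\quad \sum_nk_n=1 .$$

With $\omega=1/d+1/K$, define

$$
a=\frac{K}{K+d},\qquad \kappa^2=\frac{\mathbb E[\zeta_y\,k(\zeta_x)]}{\omega},\qquad \lambda=\log\frac\Gamma\kappa.\tag{2}
$$

Let $\bar\kappa=\kappa$ if the law of $y$ is invariant under $y\mapsto-y$, as it is for binary labels. Otherwise let $\bar\kappa=\Gamma$.

**Assumption 2 (hard task).** We have $\kappa>0$ and $\bar\kappa\le\lambda^{-10}$. Moreover, $\mu_{ij}\le M\omega\kappa^2$ for all even $i\ge2$ and odd $j$.

**Discussion on the assumptions.** Under Assumption 1 all class means vanish, so the best linear predictor is zero. The number $\kappa$ measures how strongly random nonlinear features of $x$ correlate with the label, and $e^\lambda$ is the amplification needed to reach the label scale. For binary labels with $\Gamma=1$, the condition $\bar\kappa\le\lambda^{-10}$ holds whenever $\kappa$ is small.

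**Theorem 1.** *There are a universal constant $a_0\in(0,1/4)$ and a universal continuous function $s^*:(0,1)\to[0,1]$ with*

$$s^*(a)=0\ \text{ for }a\le a_0,\qquad s^*(1-a)=1-s^*(a),$$

*such that the following holds. Suppose that Assumptions 1 and 2 hold and that $\lambda$ exceeds a constant depending only on $M$. Write $s^*=s^*(a)$. Then the trained limits below exist and have these properties.*

*(i) **Exact fit and additive contributions.** For every sample, $\operatorname{Lim}f(x)=\Gamma y$. There is a probability measure $\nu$ on $[0,1]$ such that, for every $S$ and every sample,*

$$\operatorname{Lim}f^S(x)=\big(1+O(\lambda^{-3})\big)\,\nu(S)\,\Gamma y .$$

*(ii) **Localization of nonlinearity.** Some interval $I$ of length $O(\lambda^{-1/3})$, centered at $s^*+o(1)$, has $\nu(I)\ge1-O(\lambda^{-2})$. Some interval $I'$ of length $o(1)$, centered at $s^*+o(1)$, has $\operatorname{Lim}\mathcal E(I')=1-o(1)$.*

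*(iii) **Geometric compression after the nonlinear layers.** Uniformly in $s\in[1/\lambda,1]$,*

$$\log\operatorname{Lim}C_{\lfloor sL\rfloor}=2\log\frac1\kappa-\frac{2(1-a)\,\lambda}{as^*+(1-a)(1-s^*)}\,(s-s^*)_++o(\lambda).$$

*(iv) **Extractor and tunnel.** If $a\le a_0$, then for all $s\in[0,1]$*

$$\nu([0,s])=O(\lambda s),\qquad \nu([s,1])=O(e^{-a_0\lambda s/2}),$$

*and uniformly in $s\in[1/\lambda,1]$*

$$\log\operatorname{Lim}C_{\lfloor sL\rfloor}=2\log(1/\kappa)-2\lambda s+O(\log\lambda).$$

**The trained network is a hybrid network.** Making every layer outside $I$ linear changes the output by a relative $O(\lambda^{-2})$. Making only the layers inside $I$ linear removes all but an $O(\lambda^{-2})$ fraction of it. This asymmetry is learned, since early in training the measure $\nu$ is nearly uniform (Lemmas 3 and 7).

**Why the nonlinearity concentrates.** Let $c(s)$ be the strength of the nonlinear branch at depth $s$. Its contribution to the output is proportional to $c(s)e^{g(s)}$. Here $e^{g(s)}$ is the gain that earlier layers apply to the input, multiplied by the gain that later layers apply to the label. In a suitable time $t$, we show that training follows

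$$
\partial_tc=\frac{e^{g}}{\int_0^1c\,e^g},\qquad g'(s)=at-\frac12\int_0^sc^2 .\tag{3}
$$

Each branch grows in proportion to its gain. Since $g''=-c^2/2$, it also bends the gain profile in its own favor. This feedback drives the contribution $\nu\propto ce^g\,ds$ to a point mass.

**Why the extractor comes first.** A gain on a space of dimension $r$ is learned at a rate proportional to $1/r$. When $K\ll d$, amplifying the label is therefore much faster than amplifying the input, which favors producing the label early. The resulting pinning is exact: $s^*$ vanishes on a whole interval of ratios. Likewise $s^*=1$ for $a\ge1-a_0$ and $s^*(1/2)=1/2$. By continuity, $s^*$ takes every value in between.

**From nonlinear to linear networks.** In part (iv), the average compression ratio per layer is $e^{-2\lambda/L}=\xi^2\kappa^{2/L}$, where $\xi=\Gamma^{-1/L}$. With $n$ orthonormal directions per class, $\kappa^2\asymp1/n$ by Proposition 1. This matches the rate $\xi^2/n^{1/L}$ of [17], although no linear network can fit our data.

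**Projection heads.** The tunnel does essentially none of the nonlinear computation, while it suppresses within-class information geometrically. Discarding it loses no nonlinear feature and undoes the suppression. This supports, in a nonlinear network, the account of projection heads proposed in [17].

### 3.2 Discussions on Assumptions 1 and 2

**Proposition 1.** *The following tasks satisfy Assumption 1 and the moment bound in Assumption 2.*

*(a) **Orthogonal subspaces.** There are $K+1$ classes in mutually orthogonal subspaces of dimension $n$, so $d=(K+1)n$. Either each class consists of an orthonormal basis of its subspace together with its negatives, or each class consists of the normalized vertices of a cube in its subspace. Then $M=\pi$ and $\kappa^2\asymp a\asymp1/n$.*

*(b) **XOR systems.** Draw $u,v\in\{\pm1\}^r$ and $\epsilon_1,\dots,\epsilon_n\in\{\pm1\}$ uniformly. Form the input $(\epsilon_ju,\epsilon_jv)_{j\le n}$ and the label $uv^\top$. Concatenate $m$ independent copies and normalize. Then $K/d=r/(2n)$, the labels are sign-symmetric, $M=12\pi nr^2$, and $\kappa^2\asymp1/m$.*

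Thus Theorem 1 applies with $\Gamma=1$ to the binary task (a) for large $n$, and to task (b) for large $m$. It applies to task (a) with any number of classes when, for example, $\Gamma=\sqrt\kappa$ and $n$ is large. Task (b) realizes every rational $a\in(0,1)$. With $r=2$ and $n=1$, the trained network is linear in its first half, nonlinear at its midpoint, and linear again in its second half.

## 4 Relationship to Prior Arts

**Layerwise compression.** Geometric laws for linear networks appear in [8, 17, 18]. Neural collapse is proved in [12] for trained networks whose last layers are linear by design. A phenomenological model of how layers share the work of separating the classes is given in [16]. The splitting of ReLU into a linear part and an even part is used in [19] to identify data on which bias-free ReLU networks behave linearly. On our tasks the even part is indispensable, and the question is where it is used.

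**Learning dynamics at large depth.** In rotated coordinates, (1) is a residual network with zero-initialized branches. Its limit is a linearly parameterized neural ODE of the kind studied in [5] and derived from random residual networks by Chizat [6]. Lemma 1 adapts the stochastic approximation argument of [6] to our nonsmooth layers. The relation between gains and branch strengths behind (3) is an analogue of balancedness in linear networks [2, 14]. That a large output scale acts as a large effective depth was noted in [11]. To our knowledge, equation (3), its concentration, and the location law $s^*$ are new.

## 5 Conclusion

We proved that gradient descent divides a deep ReLU network into a short nonlinear part and linear remainders. We located the nonlinear part and derived geometric compression after it.

The result has limitations. It requires exact symmetry of the task and a looks-linear initialization, and we give no rate for the limit $L\to\infty$. With more than two simplex-coded classes it requires a small label scale. Our value of $a_0$ is very small and not optimized, and we report no experiments. The true pinning threshold, the monotonicity of $s^*$, and the extension to generic data remain open.

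## Appendix A. Proofs of Main Results

Section A.1 passes to infinite depth, and Section A.2 reduces the limit to a planar system. Section A.3 analyzes equation (3), and Section A.4 shows that the planar system follows it. Sections A.5 and A.6 complete the proofs. For functions of depth, a prime denotes $\partial_s$.

### A.1 The Infinite-Depth Limit

Define

$$\mathcal K_R(h,\tilde h)=\langle h,\tilde h\rangle+\langle|Rh|,|R\tilde h|\rangle,\qquad \mathcal K(h,\tilde h)=\langle h,\tilde h\rangle+\|h\|\|\tilde h\|\,k\big(\cos\angle(h,\tilde h)\big).$$

For Haar $R$, the mean of $\mathcal K_R$ is $\mathcal K$. Indeed, by homogeneity the mean of the second term equals $\mathbb E|\langle\gamma,h\rangle\langle\gamma,\tilde h\rangle|$ for a standard Gaussian vector $\gamma$.

Consider vector fields on $\mathbb R^{d+K}$ that are positively homogeneous of degree one, with the $C^2$ norm on the unit sphere. Let $\mathfrak X$ be the Banach space of continuous paths $s\mapsto(V^{\rm lin}(s,\cdot),V^{\rm nl}(s,\cdot))$ of pairs of such fields. Write $V=V^{\rm lin}+V^{\rm nl}$. For sample $i$, solve

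$$h_i'=V(s,h_i),\quad h_i(0)=(x_i,0),\qquad \mathbf p_i'=-D_hV(s,h_i)^\top\mathbf p_i,\quad\mathbf p_i(1)=(0,\Gamma y_i-f(x_i)),$$

where $f(x_i)$ is the last block of $h_i(1)$. The limiting flow starts from zero and obeys

$$\partial_\tau V(s,\cdot)=\mathbb E_i\big[\mathbf p_i(s)\,\mathcal K(h_i(s),\cdot)\big].\tag{4}$$

The two terms of $\mathcal K$ drive $V^{\rm lin}$ and $V^{\rm nl}$ respectively. Define $f^S$ through the field $V^{\rm lin}+\mathbf 1_SV^{\rm nl}$. Define $\mathfrak e(s)$, initially zero, by $\partial_\tau\mathfrak e=2\,\mathbb E_i\langle\mathbf p_i,V^{\rm nl}(s,h_i)\rangle$.

**Lemma 1.** *The right side of (4) is Lipschitz on bounded subsets of $\mathfrak X$. Suppose the solution exists on $[0,\tau]$. After $\lfloor\tau/\eta\rfloor$ steps, as $L\to\infty$ and then $\eta\to0$, the quantities*

$$R_{\lfloor sL\rfloor}^\top h_{\lfloor sL\rfloor}(x_i),\qquad f^S(x_i),\qquad L\sum_{l/L\in S}\|B_l\|_F^2$$

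*converge to $h_i(s)$, to the limiting $f^S(x_i)$, and to $\int_S\mathfrak e$, respectively.*

*Proof.* For $\theta\in[0,\pi]$ we have $k(\cos\theta)=\cos\theta+\frac2\pi(\sin\theta-\theta\cos\theta)$. For nearby unit vectors, the second term is $\|h-\tilde h\|^3$ times a smooth function. Nearly antipodal vectors are handled by evenness. Hence $\mathcal K$ has locally Lipschitz second derivatives wherever both arguments are nonzero. On bounded subsets of $\mathfrak X$, $\|h_i(s)\|$ is bounded above and below. By Gronwall's inequality, $(h_i,\mathbf p_i)$ is then Lipschitz in $V$. This proves the first claim, and it implies that the Euler scheme for (4) converges as $\eta\to0$.

It remains to compare gradient descent with the Euler scheme for a fixed number $J$ of steps. Let $\hat h_l=R_l^\top h_l$. Let $\hat{\mathbf p}_l$ be $R_l^\top$ times the negative gradient of a sample's loss with respect to $h_l$. After $J$ steps,

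$$\hat h_l=\hat h_{l-1}+\frac\eta L\sum_{j<J}\mathbb E_i\big[\hat{\mathbf p}^{\,j}_{i,l}\,\mathcal K_{R_{l-1}}(\hat h^j_{i,l-1},\hat h_{l-1})\big].\tag{5}$$

We use the following consequence of the discrete Gronwall inequality. Let $u_l=u_{l-1}+H_l(u_{l-1})/L$, where the random maps $H_l$ share a fixed Lipschitz constant with probability tending to one. Suppose a curve $u(\cdot)$ satisfies $u_0\to u(0)$ and

$$\max_l\Big\|u(l/L)-u(0)-\frac1L\sum_{r\le l}H_r\big(u(\tfrac{r-1}L)\big)\Big\|\to0\tag{6}$$

in probability. Then $\max_l\|u_l-u(l/L)\|\to0$ in probability.

Assume inductively that, for $j<J$, the vectors $\hat h^j_{i,l}$ and $\hat{\mathbf p}^{\,j}_{i,l}$ converge uniformly in $l$ to their Euler counterparts. Replacing them by these limits changes the summands of (6) by a uniformly vanishing amount. For $r\ge2$, the summands then become independent and bounded, with means given by the Euler field. Kolmogorov's maximal inequality and convergence of Riemann sums give (6). So the forward pass converges, and the same argument applies to $f^S$.

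The backward pass is a linear recursion whose coefficients involve

$$\nabla_{\tilde h}\mathcal K_R(h,\tilde h)=h+R^\top\big(\mathrm{sgn}(R\tilde h)\odot|Rh|\big).$$

This is Lipschitz in $h$, is at most $2\|h\|$ in norm, and has mean $\nabla_{\tilde h}\mathcal K$ for $\tilde h\ne0$. Replace $\tilde h=\hat h_{l-1}$ by its deterministic limit $h(s)$. A sign changes only if some coordinate of $R_{l-1}h(s)$ is no larger in modulus than the forward error. Since $\|h(s)\|$ is bounded below, the fraction of such layers tends to zero in probability. The previous argument now applies and closes the induction.

Finally, $L^2\|B_l\|_F^2$ is a double sum over steps, and a double average over samples, of terms $\eta^2\langle\hat{\mathbf p},\hat{\mathbf p}^*\rangle\langle|R_{l-1}\hat h|,|R_{l-1}\hat h^*|\rangle$. The same averaging applies. As $\eta\to0$, the double sum becomes a double time integral whose $\tau$-derivative is $2\,\mathbb E_i\langle\mathbf p_i,V^{\rm nl}(s,h_i)\rangle$. ∎

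### A.2 Reduction to the Plane

Consider (4) with the terminal condition $\mathbf p_i(1)=(0,y_i)/\omega$, and call its time $\sigma$. By uniqueness, both parts of the field are equivariant under the group in Assumption 1. Hence $h_i$ and $\mathbf p_i$ are fixed by the stabilizer of sample $i$, and

$$h_i=(\alpha x_i,\beta y_i),\qquad \mathbf p_i=(p\,x_i,q\,y_i)/\omega,$$

with scalars that do not depend on $i$. The features of the hybrid networks have the same form. The output is $Fy$, where $F=\beta(1)$.

The training flow is the time change $d\sigma/d\tau=\omega(\Gamma-F)$ of this flow. If $F$ first reaches $\Gamma$ at a finite time $\sigma_\Gamma$, then $\sigma(\tau)\uparrow\sigma_\Gamma$. By Lemma 1, trained limits are then the values at $\sigma_\Gamma$. In particular, since $\mathbb E[x\mid y]=0$ and $\mathbb Ey=0$,

$$\operatorname{Lim}C_{\lfloor sL\rfloor}=\alpha(s)^2/\beta(s)^2\qquad\text{whenever }\beta(s)\ne0.\tag{7}$$

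From now on write $h=(\alpha,\beta)$. Then

$$\alpha'=v\alpha+P(s,h),\qquad\beta'=w\beta+Q(s,h),\qquad h(0)=(1,0),$$

where $v(s),w(s)$ come from $V^{\rm lin}$ and $P,Q$ from $V^{\rm nl}$. The pair $(p,q)$ solves the adjoint equation with terminal value $(0,1)$. Homogeneity gives $p\alpha+q\beta=F$ at every depth. Projecting (4) onto $x$ and $y$ gives

$$
\partial_\sigma v=a\,p\alpha,\quad\partial_\sigma w=(1-a)\,q\beta,\quad\partial_\sigma P(s,\tilde h)=p\,N_x(h,\tilde h),\quad\partial_\sigma Q(s,\tilde h)=q\,N_y(h,\tilde h).\tag{8}
$$

To define the kernels, let $\theta,\tilde\theta$ be the polar angles of $h,\tilde h$, and put $u_1=\cos\theta\cos\tilde\theta$ and $u_2=\sin\theta\sin\tilde\theta$. For $\bullet\in\{x,y\}$,

$$N_\bullet=\|h\|\|\tilde h\|\,n_\bullet(u_1,u_2),\qquad n_\bullet=\omega^{-1}\,\mathbb E\big[\zeta_\bullet\,k(u_1\zeta_x+u_2\zeta_y)\big].$$

Assumption 1(i) gives $n_x(0,u_2)=0$, so $P(s,0,\beta)=0$. Let $\chi=0$ for sign-symmetric labels and $\chi=1$ otherwise.

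**Lemma 2.** *For $h$ and $\tilde h\neq0$ in the closed first quadrant, with $\alpha>0$,*

$$\|\nabla_{\tilde h}N_x\|\lesssim\kappa^2\alpha,\qquad\|\nabla_{\tilde h}N_y\|\lesssim\kappa^2\alpha+\chi\frac{\beta^2}\alpha,\qquad N_y\big(h,(1,0)\big)=\kappa^2\alpha+O(\kappa^2\beta).$$

*Proof.* We have $u_1,u_2\ge0$ and $u_1+u_2\le1$. Expand $k$, and note that $\mu_{ij}=0$ for odd $i$. Let $n_0(u_2)=n_y(0,u_2)$, and let $n$ be $n_x$ or $n_y-n_0$. Then $n$ involves only moments with $i\ge2$ even and $j$ odd. Its coefficients are nonnegative and are dominated by those of $M\kappa^2\big(k(u_1+u_2)-k(u_2)\big)$. Since $k'(u)=\frac2\pi\arcsin u$,

$$n\le M\kappa^2u_1,\qquad\partial_1n\le M\kappa^2,\qquad\partial_2n\lesssim\kappa^2\frac{u_1}{\sqrt{1-u_2}}\lesssim\kappa^2\cos\theta .$$

The last step uses $1-u_2\ge\frac12\cos^2\tilde\theta$.

As a function of $\tilde h$, the product $\|h\|\|\tilde h\|n$ has radial derivative $\|h\|n$. Its tangential derivative is $\|h\|(\sin\theta\cos\tilde\theta\,\partial_2n-\cos\theta\sin\tilde\theta\,\partial_1n)$. Both are $O(\kappa^2\alpha)$.

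If $\chi=0$, then $n_0=0$. In general $\mu_{01}=0$ and $\mu_{0j}\le1/K\le\omega$ for $j\ge3$, so $n_0\le u_2^2$ and $\partial_2n_0\le u_2$. The gradient of the corresponding term is at most $2\|h\|\sin^2\theta\le2\beta^2/\alpha$.

Finally, $n_y(1,0)=\kappa^2$ gives $|n_y(\cos\theta,0)-\kappa^2\cos\theta|\lesssim\kappa^2(1-\cos\theta)$. Multiply by $\|h\|$ and use $\|h\|-\alpha\le\beta$. ∎

### A.3 Analysis of the Concentration Equation

We study (3) with a bounded error. All constants in this subsection are universal.

**Definition 2.** Let $a\in(0,1)$ and $\delta\in[0,1]$. A *$\delta$-solution* on $[0,T]$ is a positive continuous function $\varphi(t,s)$ on $(0,T]\times[0,1]$, continuously differentiable in $s$, together with $c(t,s)=\int_0^t\varphi\,dt$, such that

$$\int_0^1c\,\varphi\,ds=1,\qquad|(\log\varphi)'+D|\le\delta,\qquad\text{where }\ D=G-at,\quad G(t,s)=\frac12\int_0^sc^2 .$$

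Write $\nu_t=c\varphi\,ds$, let $\Pi(t,s)=\nu_t([0,s])$, and let $\bar s(t)$ be the mean of $\nu_t$. Then

$$\partial_tG=\Pi,\qquad G(t,1)=t,\qquad\partial_tD=\Pi-a .$$

The function $D$ increases in $s$ from $-at$ to $(1-a)t$. The reflection $(s,a)\mapsto(1-s,1-a)$ maps $\delta$-solutions to $\delta$-solutions.

**Lemma 3.** *We have $|(\log\varphi)'|\le t+\delta$. For $t\le1$, each of $\varphi(t,\cdot)$ and $c(t,\cdot)$ varies by a factor of at most $e^{t+\delta}\le e^2$, and $c\asymp\sqrt t$. For $t\ge1$,*

$$1\lesssim c\lesssim t^2,\qquad(2t)^{-1/2}\le\max_s\varphi\lesssim t .$$

*If $t\ge1$ and $D(t,s)\ge\Lambda\ge0$, then $\nu_t((s+\varrho,1])\lesssim t^2e^{-\Lambda\varrho}$ for all $\varrho\ge0$.*

*Proof.* The first claims follow from $|D|\le t$ and $\int c^2=2t$. Since $c$ increases in time, $c\gtrsim1$ for $t\ge1$. On an interval of length $1/(t+1)$ containing $s$, we have $\varphi\ge\varphi(s)/e$. Thus $1=\int c\varphi\gtrsim\varphi(s)/t$, and integrating in time gives $c\lesssim t^2$. The remaining bounds follow from $\int c\le\sqrt{2t}$ and the monotonicity of $D$. ∎

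Fix $b=1/200$ and $a_0=b^2/(4e^4)$.

**Lemma 4 (pinning).** *If $a\le a_0$ and $t\ge1$, then*

$$c\varphi\lesssim te^{-a_0ts},\qquad1-\Pi(t,s)\lesssim e^{-a_0ts},\qquad t-G(t,s)\lesssim\min(t,1/s).$$

*Proof.* We first show that $c(t,0)>bt$ for all $t\ge1$. This holds at $t=1$, since $c(1,0)\ge\sqrt2e^{-2}$. Suppose the weak inequality holds on $[1,t]$.

On $[0,1/t]$, the ratio $\varphi(t',s)/\varphi(t',0)$ lies in $[e^{-2},e^2]$ for every $t'\le t$. The same is therefore true of $c(t,s)/c(t,0)$, and so $G(t,1/t)\ge2a_0t$. Consequently

$$D\ge G/2\ge a_0t\ \text{ on }[1/t,1],\qquad\int_0^sD\ge\frac12\int_0^sG-1\ \text{ for all }s.\tag{9}$$

Since also $D\ge-t$ on $[0,1/t]$, we get $\varphi(t,s_2)\le e^2\varphi(t,s_1)$ whenever $s_1\le s_2$. The same holds at all earlier times, hence also for $c(t,\cdot)$.

Put $Y(s)=\int_0^sc$. Then $Y(s)\le(1+e^2)Y(s/2)$. By Cauchy–Schwarz,

$$\int_0^sG\ge\frac s2\,G(s/2)\ge\frac12Y(s/2)^2 .$$

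With (9), this gives $\varphi(t,s)\le e^2\varphi(t,0)\,e^{-Y(s)^2/300}$. Therefore

$$1=\int\varphi\,dY\le120\,\varphi(t,0).$$

Thus $\partial_tc(t,0)\ge1/120>b$, and the strict inequality persists.

Now $1\ge\int_0^{1/t}c\varphi\gtrsim\varphi(t,0)$. Hence $c\lesssim t$, and $\varphi\lesssim e^{-a_0ts}$ by (9). Integrating in $s$ bounds $1-\Pi$, and integrating that bound in time bounds $t-G$. ∎

**Lemma 5 (concentration).** *There is $t_*$ such that every $\delta$-solution, for every $a$, satisfies*

$$\nu_t\big(\{s:|s-\bar s(t_0)|>3t_0^{-1/3}\}\big)\le t^{-2}\qquad\text{whenever }t_*\le t_0\le t\le T.$$

*Proof.* Lemma 4 and reflection cover $a\notin[a_0,1-a_0]$. Assume $a\in[a_0,1-a_0]$.

*Step 1: the peak becomes narrow at some time.* Let $s_0(t)$ be the zero of $D$, and put $\psi=\exp(-\int_{s_0}^sD)$. This function is unimodal with maximum $1$, and $\varphi\asymp\varphi(s_0)\psi$. We have $c^2=2D'$ and $\int|D|\psi^2=\int|\psi'|\psi\le1$. So

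$$1=\Big(\int c\varphi\Big)^2\le\int\frac{c^2}{1+|D|}\int(1+|D|)\varphi^2\lesssim\log(1+t)\,\varphi(s_0)^2 .$$

Hence $\frac d{dt}\int c=\int\varphi\gtrsim\int\psi/\sqrt{\log(1+t)}$. But $\int c\le\sqrt{2t}$, so at some time $t_1\in[t_0/4,t_0/2]$ we have $\int\psi\lesssim\sqrt{(\log t_0)/t_0}$.

Put $\hat s=s_0(t_1)$ and $\varrho=t_0^{-2/5}$. For large $t_0$, we have $\int\psi\le\varrho/e$ at time $t_1$. We will bound the mass to the right of $\hat s+t_0^{-1/3}$, and may assume that this point is less than $1$. Unimodality gives $\psi(\hat s+\varrho)\le1/e$, and therefore $D(t_1,\hat s+\varrho)\ge1/\varrho$.

*Step 2: a narrow peak cannot escape.* Set $s_1=\hat s+\varrho$, and for $n\ge1$ set

$$\Lambda_n=\frac{(1+a_0/4)^{n-1}}\varrho,\qquad t_{n+1}=t_n+\frac{\Lambda_n}2,\qquad s_{n+1}=s_n+\frac{10\log t_{n+1}}{\Lambda_n}.$$

Then $t_n\to\infty$ and $s_n-\hat s\lesssim\varrho\log t_0$. For large $t_0$, this gives $s_n\le\hat s+t_0^{-1/3}$ for all $n$.

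We claim that $D(t_n,s_n)\ge\Lambda_n$ whenever $t_n\le T$. Step 1 gives the case $n=1$. Suppose the claim holds for $n$. Since $\partial_tD\ge-1$, we have $D(t,s_n)\ge\Lambda_n/2$ on $[t_n,t_{n+1}]$. On this time interval Lemma 3 gives

$$1-\Pi(t,s_{n+1})=O(t^2t_{n+1}^{-5})\le t^{-2}/2 .\tag{10}$$

Hence $\partial_tD(t,s_{n+1})\ge1-a-t^{-2}\ge a_0/2$ there. It follows that

$$D(t_{n+1},s_{n+1})\ge\Lambda_n+a_0\Lambda_n/4=\Lambda_{n+1},$$

which proves the claim.

By (10) and reflection, for all $t\ge t_1$ the measure $\nu_t$ has mass at most $t^{-2}$ at distance more than $t_0^{-1/3}$ from $\hat s$. In particular $|\bar s(t_0)-\hat s|\le2t_0^{-1/3}$, and the lemma follows. ∎

**Lemma 6 (the location law).** *For each $a$ there is a unique $0$-solution on $[0,\infty)$. Its mean $\bar s_a(t)$ converges, uniformly in $a$, to a function $s^*(a)$ with the properties stated in Theorem 1. For fixed $t_0$, the mean $\bar s(t_0)$ of a $\delta$-solution tends to $\bar s_a(t_0)$ as $\delta\to0$, uniformly in $a$ and in the solution.*

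*Proof.* Use $u=c(t,0)$ as time. A $\delta$-solution satisfies

$$\partial_uc=e^{O(\delta)}\exp\Big(-\int_0^sD\Big),\qquad D(s)=\frac12\int_0^sc^2-\frac a2\int_0^1c^2 .$$

For $\delta=0$ this is a locally Lipschitz ODE in $C[0,1]$. While $t=\frac12\int c^2$ stays bounded, the right side is bounded above and below by positive constants. So every level of $t$ is reached at a finite $u$, which gives existence and uniqueness.

Near $t=t_0$, the derivative $dt/du$ is bounded below. Gronwall's inequality therefore gives the last claim, as well as continuity of $\bar s_a(t_0)$ in $a$. Lemma 5 gives $|\bar s_a(t)-\bar s_a(t_0)|\le4t_0^{-1/3}$ for $t\ge t_0\ge t_*$. So the limit $s^*$ exists uniformly and is continuous. It vanishes for $a\le a_0$ by Lemma 4, and its symmetry follows from reflection. ∎

### A.4 The Network Follows the Concentration Equation

For the planar system, define

$$g(s)=\int_0^sv+\int_s^1w,\qquad c=\kappa\int_0^\sigma e^g\,d\sigma,\qquad t=\frac12\int_0^1c^2,\qquad Z=\int_0^1ce^g,\qquad\varphi=\frac{e^g}Z .$$

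The following identities are exact:

$$dt=\kappa Z\,d\sigma,\qquad\partial_tc=\varphi,\qquad\int_0^1c\varphi=1,\qquad(\log\varphi)'=v-w .$$

Define $G,D,\nu_t,\Pi$ from $(c,\varphi)$ as in Section A.3. Put $\bar T=4\lambda/a_0$, $\varepsilon=\bar T^{-6}$ and $\varepsilon_1=\bar T^{-3}$.

**Lemma 7.** *The flow exists up to a finite first time at which $F=\Gamma$ or $t=\bar T$. Up to that time,*

$$v=a(t-G)+O(\lambda^{-2}),\qquad w=(1-a)G+O(\lambda^{-2}),\tag{11}$$

$$\beta/\alpha=(1+O(\varepsilon_1))\,\kappa\Pi/\varphi,\qquad f^S(x)=(1+O(\varepsilon_1))\,\kappa Z\,\nu_t(S)\,y,\tag{12}$$

$$\frac\omega2\int_0^s\mathfrak e=G(t,s)+O(\lambda^{-2}).\tag{13}$$

*In particular, $(c,\varphi)$ is an $O(\lambda^{-2})$-solution.*

*Proof.* We use a continuity argument with the following hypotheses, at every depth and on the closed first quadrant minus the origin:

$$\|\nabla P\|\le\varepsilon,\qquad\|\nabla Q\|\le\varepsilon,\qquad\Big|\frac{Q(s,1,0)}{\kappa c}-1\Big|\le\varepsilon_1,\qquad|w-v-D|\le1.\tag{H}$$

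They hold for small $\sigma>0$, because $Q(s,1,0)$ and $\kappa c$ both start from zero with derivative $\kappa^2$. Assume that they hold up to some time, with $F\le\Gamma$ and $t\le\bar T$ throughout. Then $(c,\varphi)$ is a $1$-solution, so Lemma 3 applies.

*Forward pass.* Since $P(s,0,\beta)=0$, we have $|P|\le\varepsilon\alpha$. Therefore

$$\alpha'=(v+O(\varepsilon))\alpha,\qquad\beta'=(w+O(\varepsilon))\beta+(1+O(\varepsilon_1))\,\kappa c\,\alpha .$$

The trajectory stays in the quadrant. Variation of constants gives

$$\alpha(s)=(1+O(\varepsilon))e^{\int_0^sv},\qquad\beta(s)=(1+O(\varepsilon_1))\,\kappa\int_0^sc(u)\,e^{\int_0^uv+\int_u^sw}\,du .$$

For $f^S$, the same formulas hold with $c\mathbf 1_S$ in place of $c$. This proves (12), and in particular $F=(1+O(\varepsilon_1))\kappa Z$.

*Backward pass.* Euler's identity $\beta\,\partial_\beta P=P-\alpha\,\partial_\alpha P$ gives $|\partial_\beta P|\le\varepsilon\min(1,2\alpha/\beta)$. Insert $p\alpha=F-q\beta$ into the adjoint equation $q'=-(w+\partial_\beta Q)q-p\,\partial_\beta P$. This yields

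$$(q\alpha)'=(g'+O(\varepsilon))\,q\alpha-F\,\partial_\beta P .$$

At $s=1$ we have $q\alpha e^{-g}=1+O(\varepsilon)$. Using (12),

$$(q\alpha e^{-g})(s)=1+O(\varepsilon)+O(\varepsilon)\int_s^1\Theta(u)\,du,\qquad\Theta=\min\Big(\frac\kappa\varphi,\frac1\Pi\Big).$$

For $u\ge s$, clearly $\Pi(s)\Theta(u)\le1$. We also have $\varphi(s)\Theta(u)\lesssim\bar T$, by two cases.

- If $t\le1$ or $u-s\le1/(t+1)$, then $\varphi(s)\le e^2\varphi(u)$.
- Otherwise, $\Pi(u)\ge\int_s^{s+1/(t+1)}c\varphi\gtrsim\varphi(s)/t$.

Combining these bounds with (12) gives

$$
\frac{q\alpha}Z=(1+O(\varepsilon))\varphi+O(\varepsilon\bar T),\qquad\frac{q\beta}{\kappa Z}=\Pi+O(\varepsilon_1),\qquad\frac{p\alpha}{\kappa Z}=1-\Pi+O(\varepsilon_1).\tag{14}
$$

*Updates.* Divide (8) by $\kappa Z$ to pass to the time $t$. By (14) and $\partial_tG=\Pi$, the first two equations integrate to (11). Hence $w-v-D=O(\lambda^{-2})$. Also $v,w\ge-1$, so $\alpha\gtrsim1$ and $\beta\lesssim F\le\Gamma$.

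Lemma 2, (14) and $c\lesssim\bar T^2$ now give

$$\|\nabla P\|\lesssim\kappa^2\bar T,\qquad\|\nabla Q\|\lesssim\kappa(c+\bar T)+\chi\Gamma\bar T\lesssim\bar\kappa\bar T^2 .$$

Both are $O(\bar T^{-8})$ by Assumption 2. Similarly,

$$\partial_tQ(s,1,0)=\kappa\big[(1+O(\varepsilon))\varphi+O(\varepsilon\bar T)+O(\kappa)\big].$$

We have $\kappa\le\varepsilon$, and $t\lesssim\bar Tc$ by Lemma 3. Integration gives $Q(s,1,0)=\kappa c\,(1+O(\bar T^{-4}))$.

For large $\lambda$, every bound in (H) has thus improved by a factor of two, so (H) persists. The functions $h,p,q$ stay bounded. Since $Z\gtrsim\min(1,\sqrt t)$, the time $\sigma=\int dt/(\kappa Z)$ stays bounded too. The field is therefore bounded in $\mathfrak X$, and the flow continues until $F=\Gamma$ or $t=\bar T$.

Finally, (H) and (14) give

$$\frac\omega2\,\partial_t\mathfrak e=\frac{pP+qQ}{\kappa Z}=(1+O(\varepsilon_1))\,c\varphi+O(\varepsilon\bar T)\,c+O(\varepsilon).$$

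Integrating in $s$ and $t$, and using $\int c\le\sqrt{2\bar T}$, proves (13). ∎

### A.5 Proof of Theorem 1

*The data are fitted.* By Lemma 3, for $t\ge2$,

$$\log Z=\max_sg+O(\log t).\tag{15}$$

If $a\le a_0$, Lemma 4 gives $\int_0^1(t-G)=O(\log t)$. Then (11) gives

$$g(s)=(1-a)\,t\,(1-s)+O(\log t).\tag{16}$$

The case $a\ge1-a_0$ follows by reflection. For any $a$, (11) gives $v\ge a(1-a)t-1$ to the left of the zero of $D$, and $w\ge a(1-a)t-1$ to its right. Hence in every case

$$a_0t/2-O(\log t)\le\log Z\le t+O(\log t).$$

At $t=\bar T$ we would have $F\ge\kappa e^{2\lambda-O(\log\lambda)}>\Gamma$. So $F$ reaches $\Gamma$ first, at a time $T<\bar T$ with $\log Z=\lambda+O(1)$. Since $Z$ is bounded for $t\le2$, it follows that $T\ge\lambda/2$.

All trained limits are the values at $t=T$. Put $\nu=\nu_T$. Then (12) proves (i).

*Localization.* By Lemmas 6 and 7, we can choose $t_0=t_0(\lambda)\to\infty$ so slowly that $t_0\le\sqrt\lambda$ and $\bar s(t_0)=s^*+o(1)$. Let $I'$ be the interval of radius $3t_0^{-1/3}$ around $\bar s(t_0)$. Integrating $\partial_tG=\Pi$ and using Lemma 5 gives

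$$G(T,s)\le t_0+1\ \text{ to the left of }I',\qquad G(T,s)\ge T-t_0-1\ \text{ to the right of }I'.\tag{17}$$

With (13), this yields $\operatorname{Lim}\mathcal E(I')=1-o(1)$. Lemma 5 also gives $\bar s(T)=s^*+o(1)$. Applying that lemma once more, with both times equal to $T$, provides the interval $I$. This proves (ii).

*Compression.* By (7) and (12),

$$\big(\operatorname{Lim}C_{\lfloor sL\rfloor}\big)^{-1/2}=(1+O(\varepsilon_1))\,\kappa\int_0^sc(u)\,e^{g(u)-g(s)}\,du .$$

We have $1\lesssim c\lesssim T^2$ and $|g'|\le T+1$. So for $s\ge1/\lambda$, the logarithm of the integral is

$$\max_{u\le s}g(u)-g(s)+O(\log\lambda).\tag{18}$$

By (11) and (17), uniformly in $s$,

$$g(s)=T\big[a\min(s,s^*)+(1-a)(1-\max(s,s^*))\big]+o(T).$$

Thus (18) equals $(1-a)T(s-s^*)_++o(T)$. By (15),

$$\lambda=T\big[as^*+(1-a)(1-s^*)\big]+o(T).$$

The bracket is at least $a_0$ for every $a$, so (iii) follows.

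If $a\le a_0$, then (15) and (16) give $(1-a)T=\lambda+O(\log\lambda)$. Hence (18) equals $\lambda s+O(\log\lambda)$. The bounds on $\nu$ follow from Lemma 4 and $\lambda/2\le T\lesssim\lambda$. This proves (iv). ∎

### A.6 Proof of Proposition 1

In both cases Assumption 1(i) follows by direct computation, and $\omega\kappa^2=\sum_{j\ge1}k_j\mu_{2j,1}$.

(a) Take the group generated by signed permutations within each subspace and by simultaneous permutations of the subspaces and their labels. It is transitive on $\mathcal D$. The stabilizer of a basis vector contains the sign flips of all other coordinates. The stabilizer of an all-ones cube vertex permutes the coordinates of its own subspace and flips all others. In both cases the stabilizer also permutes the other classes. This gives Assumption 1(ii).

Whenever $\zeta_x\ne0$, we have $\zeta_y=1$. So for even $i\ge2$, $\mu_{ij}=\mathbb E\zeta_x^i\le1/d$, with equality when $i=2$. Hence $1/(\pi d)\le\omega\kappa^2\le1/d$. This gives $M=\pi$ and $a/\pi\le\kappa^2\le a$. Finally, $1/(2n+1)\le a\le1/(n+1)$.

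(b) Here $d=2nrm$ and $K=r^2m$. Before normalization, the samples form a group of sign vectors, which acts transitively on itself by coordinatewise multiplication. Add the permutations of the copies, of the index $j$, and of the coordinates of $u$ and $v$, together with the exchange of $u$ and $v$. These fix the all-ones sample and act transitively on the input coordinates and on the label coordinates. This gives Assumption 1(ii). Replacing $u$ by $-u$ in every copy shows that the labels are sign-symmetric.

Each label bit is the product of exactly $2n$ ordered pairs of input bits, so $\mu_{21}=2n/d^2=1/(2nr^2m^2)$. Each of $\zeta_x$ and $\zeta_y$ is an average of $m$ independent centered variables in $[-1,1]$. For $i+j\ge4$ this gives

$$\mu_{ij}\le\mathbb E\zeta_x^4+\mathbb E\zeta_y^4\le6/m^2 .$$

Thus $\mu_{21}/\pi\le\omega\kappa^2\le6/m^2$. So we may take $M=12\pi nr^2$, and $\kappa^2\asymp1/m$. ∎

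## References

[1] G. Alain and Y. Bengio. Understanding intermediate layers using linear classifier probes. arXiv:1610.01644.

[2] S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[3] D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? ICML, 2017.

[4] I. Bantzis, J. B. Simon and A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722.

[5] R. Barboni, G. Peyré and F.-X. Vialard. On global convergence of ResNets: From finite to infinite width using linear parameterization. NeurIPS, 2022.

[6] L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167.

[7] Y. Cho and L. K. Saul. Kernel methods for deep learning. NeurIPS, 2009.

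[8] P. Gawade, K. Fischer, G. Wolf and E. Szczurek. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820.

[9] H. He and W. J. Su. A law of data separation in deep learning. PNAS 120, e2221704120, 2023.

[10] A. Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. NeurIPS, 2023.

[11] A. Jacot and A. Kaiser. Hamiltonian mechanics of feature learning: Bottleneck structure in leaky ResNets. arXiv:2405.17573.

[12] A. Jacot, P. Súkeník, Z. Wang and M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887.

[13] W. Masarczyk et al. The tunnel effect: Building data representations in deep neural networks. arXiv:2305.19753.

[14] A. M. Saxe, J. L. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120.

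[15] W. Shang, K. Sohn, D. Almeida and H. Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. ICML, 2016.

[16] C. Shi, L. Pan and I. Dokmanić. Spring-block theory of feature learning in deep neural networks. arXiv:2407.19353.

[17] P. Wang, X. Li, C. Yaras, Z. Zhu, L. Balzano, W. Hu and Q. Qu. Understanding deep representation learning via layerwise feature compression and discrimination. arXiv:2311.02960.

[18] C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano and Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154.

[19] Y. Zhang, A. Saxe and P. E. Latham. When are bias-free ReLU networks effectively linear networks? TMLR, 2025.
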